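\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title{\bf The Consistency Threshold of Fast Greedy Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FastGreedy algorithm of Clauset, Newman and Moore is one of the most widely used community detection methods. Wang et al.\ (2020) suggested it as an initializer for their profile-pseudo likelihood method, and noted that it comes without theoretical support. We determine when it works in a stochastic block model with $n$ nodes, two balanced communities and average degree $d$ between $n^{\epsilon}$ and $n^{1-\epsilon}$. For every fixed ratio, greater than one, of the within- to the between-community edge probability, the critical degree is of order $\sqrt{n/\log n}$. Above an explicit multiple of this value, the unmodified algorithm finds two large clusters and misclassifies a vanishing fraction of the nodes. Two profile-pseudo likelihood iterations then recover every label. When $d$ is of smaller order, no labeling of its clusters does better than random guessing. The consistency proof shows that one rare merge starts a growing cluster, and that the balance between the two communities inside this cluster is unstable.
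\end{abstract}

\section{Introduction}

Dividing the nodes of a network into densely connected groups is a basic task in the analysis of network data, and the stochastic block model (SBM; Holland et al., 1983) is the usual setting in which methods for it are judged. Many methods with strong guarantees first compute a rough labeling and then refine it with a likelihood. Examples include Amini et al.\ (2013), Gao et al.\ (2017), the profile-pseudo likelihood (PPL) method of Wang et al.\ (2020), and the recent procedures of Liu et al.\ (2026) and Zhou (2026). In all of them the rough labeling comes from a spectral method.

Practitioners often use a simpler tool. The FastGreedy algorithm (Newman, 2004; Clauset et al., 2004) starts with every node in its own cluster and repeatedly merges the two clusters whose union increases modularity the most. It needs no starting value, no tuning parameter and no knowledge of the number of communities, and it is a standard entry in empirical comparisons (Yang et al., 2016). The theory of Wang et al.\ (2020) asks for an initial labeling that beats random guessing, and their discussion proposes FastGreedy as a source of initial labels when spectral clustering is not feasible. They point out that its accuracy has no known guarantee.

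In this article we show that the accuracy of FastGreedy undergoes a transition at average degree
\[
d\asymp\sqrt{n/\log n}.
\]
Above this scale the algorithm is weakly consistent, however small the fixed contrast between the two edge probabilities may be, and followed by PPL it is strongly consistent. Below this scale its clusters are asymptotically even mixtures of the two communities, however large the contrast may be. To our knowledge, this is the first consistency theorem for FastGreedy in the SBM and the first determination of its critical degree.

Two difficulties arise in proving consistency. Every decision of the algorithm involves the node degrees, so no edge is independent of its past. Also, a cluster that contains the two communities in equal proportions attracts both equally, so the first imbalance has to come from noise. We follow the growth of a cluster of size $t$ with an error smaller than $\sqrt t$, conditionally on all degrees, and show that a chance imbalance is amplified until one community dominates.

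Our work is related to several results on modularity. Its global maximizer is consistent under suitable conditions (Bickel and Chen, 2009; Zhao et al., 2012). Computing the maximizer is NP-hard, and greedy merging has no finite worst-case approximation ratio (Brandes et al., 2008). The closest average-case result is that of Cohen-Addad et al.\ (2020), who analyze a Louvain-type search that moves nodes between the two sides of a bipartition. Bhamidi et al.\ (2026) show that local moves can be trapped when started from an unfavorable partition. Neither paper treats agglomeration.

We also borrow ideas from probability. The scale $\sqrt{n/\log n}$ is the one at which a random graph first contains a contagious pair for two-neighbor bootstrap percolation (Feige et al., 2017; Angel and Kolesnik, 2018), and our bound on the chance that a cluster takes off is a product estimate of the kind used by Aizenman and Lebowitz (1988). We handle the conditioning on degrees by the switching method (McKay and Wormald, 1991). Amplification of a chance imbalance underlies the algorithm of Condon and Karp (2001), which is designed to use fresh edges at each step, and escape from unstable equilibria is classical for urn schemes (Pemantle, 1990).

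Section \ref{sec:model} describes the model and the algorithm. Section \ref{sec:theory} states the threshold results, and Section \ref{sec:ext} combines them with PPL. Section \ref{sec:disc} discusses their limits. Proofs are collected in the supplementary materials.

\section{Greedy Modularity Maximization}\label{sec:model}

Let $V=\{1,\ldots,n\}$ be split into communities $V_+$ and $V_-$, and write $\sigma_i=\pm1$ for $i\in V_\pm$. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means
\[
P_{ij}=p(1+\theta\sigma_i\sigma_j),
\]
and we put $d=np$. Let $D_i$ be the degree of node $i$. For $X,Y\subset V$ define
\[
e(X,Y)=\sum_{i\in X}\sum_{j\in Y}A_{ij},\qquad \vol(X)=\sum_{i\in X}D_i,\qquad \sigma(X)=\sum_{i\in X}\sigma_i .
\]
Merging two clusters $B$ and $B'$ changes modularity by $2/\vol(V)$ times the \emph{gain}
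\[
\Delta(B,B')=e(B,B')-\frac{\vol(B)\vol(B')}{\vol(V)} .
\]
We call the subtracted term the \emph{penalty}. Algorithm \ref{alg} merges greedily. Gains are additive in each argument, so once no gain is positive, none becomes positive again. The output therefore has the largest modularity in the full merge tree.

\begin{algorithm}[ht]
\caption{FastGreedy.}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 1}: Put each node in its own cluster.
\WHILE{some pair of clusters has positive gain}
\STATE \textbf{Step 2}: Merge a pair of largest gain, breaking ties uniformly at random.
\ENDWHILE
\STATE \textbf{Step 3}: Return the resulting partition $\widehat{\mathcal C}$.
\end{algorithmic}
\end{algorithm}

The following informal picture guides the proofs. While clusters are small, all penalties are below one. The algorithm then prefers clusters joined by several edges, and otherwise merges the adjacent pair with the smallest product of volumes. A single edge crosses between the communities with probability about $(1-\theta)/2$, so repeated merges along single edges destroy the community structure.

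On the other hand, when a cluster of size $t$ acquires a node, about $np^2t$ outside nodes acquire their second neighbor in it. The cluster thus grows by itself once $t$ exceeds about $1/(np^2)$. A given merge reaches that size with probability $\exp\{-\Theta(1/(np^2))\}$, and the algorithm has at most $n$ attempts. The two mechanisms balance when $np^2\asymp1/\log n$.

\section{Consistency Results}\label{sec:theory}

We make the following assumption.
\begin{itemize}
\item[(A)] Each community has $n/2$ nodes, $\theta\in(0,1)$ is fixed, and $n^{\epsilon}\le d\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.
\end{itemize}

\begin{theorem}\label{thm1}
Under (A), suppose that
\[
(1-\theta^2)\,d^2\ \ge\ \frac{10\,n}{\log n}.
\]
Then the two largest clusters of $\widehat{\mathcal C}$ can be named $\widehat C_+$ and $\widehat C_-$ so that
\[
\frac{|\widehat C_+\triangle V_+|+|\widehat C_-\triangle V_-|}{n}\longrightarrow0\quad\text{in probability.}
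\]
\end{theorem}

Theorem \ref{thm1} is proved in Section \ref{pf1}. It shows that FastGreedy is weakly consistent, and that it finds the right number of large clusters without being told. The proof works for any order of breaking ties that is chosen independently of the network. The next result shows that the condition on $d$ is of the right order.

\begin{theorem}\label{thm2}
Under (A), suppose that $d^2=o(n/\log n)$. Then
\[
\frac1n\sum_{B\in\widehat{\mathcal C}}|\sigma(B)|\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

Theorem \ref{thm2} is proved in Section \ref{pf2}. To interpret it, let an oracle give each cluster its majority label. The fraction of correctly labeled nodes is then
\[
\mathrm{acc}(\widehat{\mathcal C})=\frac12+\frac1{2n}\sum_{B\in\widehat{\mathcal C}}|\sigma(B)| ,
\]
and no labeling that is constant on clusters does better. Exact recovery is possible throughout (A) (Abbe et al., 2016), so the failure is due to the algorithm.

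\begin{cor}\label{cor1}
Fix $\theta$, $\epsilon$ and $\delta>0$. There are constants $0<c<C$ such that, under (A) and for all large $n$, the following holds with probability at least $1-\delta$:
\[
\mathrm{acc}(\widehat{\mathcal C})\le\tfrac12+\delta\ \text{ if } d\le c\sqrt{n/\log n},\qquad
\mathrm{acc}(\widehat{\mathcal C})\ge1-\delta\ \text{ if } d\ge C\sqrt{n/\log n}.
\]
\end{cor}

The second statement follows from Theorem \ref{thm1}. If the first failed for every $c$, a diagonal sequence would contradict Theorem \ref{thm2}.

\section{Extension to Strong Consistency}\label{sec:ext}

We now use FastGreedy to initialize PPL. As in the consistency analysis of Wang et al.\ (2020), the update uses equal community proportions and working probabilities $\hat p>\hat q>0$ within and between communities. Put
\[
\beta=\log\frac{\hat p(1-\hat q)}{\hat q(1-\hat p)},\qquad \varrho=\frac1\beta\log\frac{1-\hat q}{1-\hat p}\in(\hat q,\hat p).
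\]
Given column labels $\hat\sigma^{(s)}\in\{\pm1\}^n$, one iteration computes the conditional means of the row labels and then new column labels:
\begin{equation}\label{ppl}
\tau_i=\tanh\Big\{\frac\beta2\sum_j(A_{ij}-\varrho)\hat\sigma^{(s)}_j\Big\},\qquad
\hat\sigma^{(s+1)}_j=\mathrm{sign}\sum_i(A_{ij}-\varrho)\tau_i .
\end{equation}

\begin{cor}\label{cor2}
Assume the conditions of Theorem \ref{thm1}. Let $\hat\sigma^{(0)}$ equal $+1$ on the largest cluster of $\widehat{\mathcal C}$ and $-1$ elsewhere. Fix $\delta>1$ and $C>0$. With probability tending to one, $\hat\sigma^{(s)}=\pm\sigma$ for all $s\ge2$, simultaneously for all working probabilities with $\delta\hat q\le\hat p\le Cp$.
\end{cor}

The proof is in Section \ref{pf3}. Both stages use the whole network, with no data splitting. By Theorem \ref{thm1}, the edge densities within and between the two classes of $\hat\sigma^{(0)}$ are $(1\pm\theta+o_P(1))p$, so they may serve as $\hat p$ and $\hat q$. The resulting procedure is strongly consistent and computes no eigenvector.

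\section{Discussion}\label{sec:disc}

Our results give a two-sided answer to the suggestion of Wang et al.\ (2020). FastGreedy is a valid initializer above a multiple of $\sqrt{n/\log n}$. At polynomial degrees of smaller order it does not provide the fixed advantage over random guessing that their theory assumes. Our proof also shows that, under the conditions of Theorem \ref{thm1}, the first community is absorbed almost entirely one node at a time. The merge tree then has linear depth, whereas the often quoted running time $O(n\log^2n)$ presumes bounded degree and a balanced tree.

We have not determined the constant in the threshold, and the number $10$ in Theorem \ref{thm1} is not optimized. The results are asymptotic and are limited to two balanced communities with a fixed contrast. They do not cover degrees of order $n^{1-o(1)}$. Theorem \ref{thm2} does not exclude that many refinement steps could amplify a vanishing overlap. Communities with different expected degrees deserve separate study, because the early merges join nodes of nearly equal degree and may then be informative.

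\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abbe, E., Bandeira, A. S. and Hall, G. (2016). Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory} 62.
\item Aizenman, M. and Lebowitz, J. L. (1988). Metastability effects in bootstrap percolation. \emph{J. Phys. A} 21.
\item Amini, A. A., Chen, A., Bickel, P. J. and Levina, E. (2013). Pseudo-likelihood methods for community detection in large sparse networks. \emph{Ann. Statist.} 41.
\item Angel, O. and Kolesnik, B. (2018). Sharp thresholds for contagious sets in random graphs. \emph{Ann. Appl. Probab.} 28.
\item Bhamidi, S., Gamarnik, D., van der Hofstad, R., Litvak, N., Pra{\l}at, P., Skerman, F. and Tousinejad, Y. (2026). The stochastic block model has the overlap graph property for modularity. arXiv:2605.10911.
\item Bickel, P. J. and Chen, A. (2009). A nonparametric view of network models and Newman--Girvan and other modularities. \emph{Proc. Natl. Acad. Sci.} 106.
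\item Brandes, U., Delling, D., Gaertler, M., G\"orke, R., Hoefer, M., Nikoloski, Z. and Wagner, D. (2008). On modularity clustering. \emph{IEEE Trans. Knowl. Data Eng.} 20.
\item Clauset, A., Newman, M. E. J. and Moore, C. (2004). Finding community structure in very large networks. \emph{Phys. Rev. E} 70.
\item Cohen-Addad, V., Kosowski, A., Mallmann-Trenn, F. and Saulpic, D. (2020). On the power of Louvain in the stochastic block model. \emph{NeurIPS} 33.
\item Condon, A. and Karp, R. M. (2001). Algorithms for graph partitioning on the planted partition model. \emph{Random Structures Algorithms} 18.
\item Feige, U., Krivelevich, M. and Reichman, D. (2017). Contagious sets in random graphs. \emph{Ann. Appl. Probab.} 27.
\item Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. \emph{J. Mach. Learn. Res.} 18.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
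\item Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5.
\item Liu, B., Wang, J. and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
\item McKay, B. D. and Wormald, N. C. (1991). Asymptotic enumeration by degree sequence of graphs with degrees $o(n^{1/2})$. \emph{Combinatorica} 11.
\item Newman, M. E. J. (2004). Fast algorithm for detecting community structure in networks. \emph{Phys. Rev. E} 69.
\item Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18.
\item Wang, J., Zhang, J., Liu, B., Zhu, J. and Guo, J. (2020). Fast network community detection with profile-pseudo likelihood methods. arXiv:2011.00647.
\item Yang, Z., Algesheimer, R. and Tessone, C. J. (2016). A comparative analysis of community detection algorithms on artificial networks. \emph{Sci. Rep.} 6.
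\item Zhao, Y., Levina, E. and Zhu, J. (2012). Consistency of community detection in networks under degree-corrected stochastic block models. \emph{Ann. Statist.} 40.
\item Zhou, Z. (2026). Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.
\end{list}}

\newpage
\renewcommand{\thesubsection}{A\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

Assumption (A) is in force throughout. We write w.h.p.\ for ``with probability tending to one''. The positive constants $c,C$ may depend on $\theta$, $\epsilon$ and the fixed integers introduced below. The notation $\tO$ hides powers of $\log n$, and we omit integer rounding. Set
\[
\nu=np^2,\quad t_0=\log^3n,\quad K=\log^6n,\quad T=\frac{\log^2n}{p},\quad \eta=(d^{-1/2}+p)\log^{C_0}n,
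\]
where $C_0$ is a large absolute constant. Note that $\eta\le n^{-c}$.

\subsection{Exploring the network given its degrees}

The \emph{profile} lists the number of neighbors of each node in each community. By Chernoff's bound, all these numbers are within $C\sqrt{d\log n}$ of their means, except with probability $O(n^{-10})$. Let $I$ be the resulting interval for the degrees.

All nodes have the same degree law, and we write $D$ for a variable with this law. Two degrees share a single edge indicator, and the remaining sums have point probabilities $O(d^{-1/2})$. The indicators of $D_i\le y$ and $D_j\le y$ therefore have covariance $O(p/d)=O(1/n)$. Chebyshev's inequality and a union bound over $y\in I$ give, w.h.p.,
\begin{equation}\label{cdf}
\max_y\Big|\#\{i\in V_\pm:D_i\le y\}-\frac n2\PP(D\le y)\Big|\le n^{1/2}d^{1/4}\log n .
\end{equation}
We condition on a profile with these properties. The network is then uniform among the graphs with that profile.

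We carry out each step of Algorithm \ref{alg} by asking \emph{questions}. List the triples $(B,B',k)$, consisting of two clusters and an integer $k\ge1$, in decreasing order of the \emph{value} $k-\vol(B)\vol(B')/\vol(V)$. Ties are resolved by an independent random order at each step, and unless stated otherwise we condition on these orders. Ask in turn whether $e(B,B')\ge k$, omitting questions already known to have a negative answer. The first positive answer determines the merge, and we then reveal the edges between $B$ and $B'$.

The revealed edges are exactly the edges inside clusters. A pair of nodes is \emph{refused} if it was covered by a negative answer with $k=1$. An edge set between two current clusters is \emph{allowed} if it contradicts no answer. Subsets of allowed sets are allowed.

Given the history, the network is uniform among the graphs with the given profile that are consistent with the history. Let $\QQ$ be the SBM law conditioned on the same answers and revealed edges, with the questions regarded as fixed and with no conditioning on the profile. Under $\QQ$, the edge sets between different pairs of clusters are independent. Each has its SBM law conditioned on being allowed. By Harris' inequality, this conditioning cannot raise the probability of an increasing event.

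In a consistent graph, call a non-edge between two clusters \emph{free} if inserting it contradicts no answer and if, in addition, one of the clusters is a singleton or no edge joins them. Call the graph \emph{flexible} if every node forms a free pair with all but $\eta n$ nodes.

\begin{lemma}\label{switch}
Suppose that every node has at most $\eta d$ revealed edges and every cluster has at most $\eta n$ nodes. Probabilities below are conditional on the history.
\begin{itemize}
\item[(a)] Suppose the network is flexible with probability at least $1-e^{-\log^8n}$, and all allowed sets between $B$ and $B'$ have at most $K$ edges. Then every event $\mathcal J$ concerning the edges between $B$ and $B'$ satisfies
\[
\PP(\mathcal J)=\{1+O(K\eta)\}\QQ(\mathcal J)+O(n^{-10}).
\]
\item[(b)] If the network is flexible with probability one, then any $k\le K$ given pairs between clusters are all edges with probability at most $(3p)^k$.
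\end{itemize}
\end{lemma}

\begin{proof}
Take six distinct nodes with $\sigma_u=\sigma_y=\sigma_z$ and $\sigma_v=\sigma_w=\sigma_x$. A \emph{switching} deletes the edges $uv,yw,zx$ and inserts $vy,wz,xu$. It preserves the profile, and its inverse is also a switching.

A switching that deletes no revealed edge and inserts only free pairs preserves consistency. To see this, it suffices to show that no two inserted pairs join the same two clusters. If two did, neither cluster would be a singleton, since the pairs are disjoint. Some deleted edge links the two pairs, and as it is unrevealed, it joins the two clusters. This contradicts freeness.

Let $F$ consist of the revealed edges and at most $K$ further edges. Fix $uv\notin F$ and put $\bar D=nP_{uv}/2$. A graph containing $uv$ admits at most $\{1+O(\eta)\}(n\bar D/2)^2$ switchings that delete $uv$, as one chooses the edges $yw$ and $zx$. A graph without $uv$ admits at most $\{1+O(\eta)\}\bar D^2(n\bar D/2)$ switchings that insert it, as one chooses a neighbor of $u$, a neighbor of $v$ and the edge $wz$. The second count is $\{1+O(\eta)\}P_{uv}$ times the first.

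In a flexible graph both counts are attained up to a factor $1-O(\eta)$ by switchings that keep $F$ and whose inserted pairs, other than $uv$, are free and not between $B$ and $B'$. Indeed, each of these requirements, and the distinctness of the nodes, excludes a fraction $O(\eta)$ of the choices.

In case (b), double counting gives $\PP(A_{uv}=1\mid F\text{ is present})\le\{1+O(\eta)\}P_{uv}\le3p$, and we iterate. In case (a), let $w(J)$ be the probability that the edge set between $B$ and $B'$ equals $J$. If $J\cup\{uv\}$ is allowed, we put $J$ into $F$ and double count in both directions to get
\[
w(J\cup\{uv\})=\{1+O(\eta)\}P_{uv}\,w(J)+O(e^{-\log^8n}).
\]
Hence $w(J)=\{1+O(K\eta)\}w(\emptyset)\prod_{uv\in J}P_{uv}+O(Ke^{-\log^8n})$ for allowed $J$. There are at most $n^{2K}$ such sets, and $\QQ(J)$ is proportional to $\prod_{uv\in J}P_{uv}/(1-P_{uv})$. Normalizing proves (a).
\end{proof}

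Suppose that all clusters have at most $2t_0$ nodes. All penalties are then $o(1)$, so the questions with $k\ge2$ precede those with $k=1$. We call a merge with $k=1$ a \emph{seed}. The clusters present just after the latest seed are the \emph{blocks}, and the cluster containing that seed is \emph{active}. Just before a seed, any two clusters are known to share at most one edge. Until the next seed, therefore, each merge adds one block to the active cluster.

\begin{lemma}\label{refuse}
W.h.p., as long as all clusters have at most $2t_0$ nodes, each step creates $\tO(1/p)$ refused pairs, each node has $\tO(1/p)$ refused partners, and every consistent graph is flexible.
\end{lemma}

\begin{proof}
A pair that is not refused and joins two nonadjacent clusters is free. The clusters adjacent to a given one contain $\tO(d)$ nodes. Flexibility thus holds until some node has $\eta n/2$ refused partners. Until then, by Lemma \ref{switch}(a), every question with $k=1$ is answered positively with conditional probability at least $cp$. So w.h.p.\ there is no run of $\log^2n/p$ negative answers among these questions, or among those of them that involve a given node. Each answer refuses $\tO(1)$ pairs, and each node takes part in at most $2t_0$ merges. The claims follow.
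\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{pf1}

Here $(1-\theta^2)\nu\ge10/\log n$. If $\nu>\log n$, put $b=1$. Otherwise put $b=n^{1/5}$, and note that $d=n^{1/2+o(1)}$ in that case. Let $u_0=b\log^7n$ and $s_r=d^{-1/r}/p$. Fix integers $r_1<r_2$ with
\[
r_1\ge\max\Big\{10,\frac2\epsilon,1+\frac2\theta\Big\},\qquad 2\Big(1+\frac\theta2\Big)^{1-r_1}\le\frac{\theta}{200},\qquad \frac\theta2\sum_{r=r_1+1}^{r_2}\frac{r-1}{r(r+1)}\ge3 .
\]
Set $t_a=s_{r_1}$ and $t_b=s_{r_2+2}$. Then
\begin{equation}\label{scales}
t_a\ge n^{\epsilon/2},\qquad b+p^{-1/2}d^{-1/4}\le n^{-c}\sqrt{t_a},\qquad pt_b+\eta^2t_b\le n^{-c}.
\end{equation}

\medskip\noindent\textbf{Step 1: a cluster reaches size $t_0$.}
Consider the first $b$ seeds, up to the time when some cluster has $t_0$ nodes. All but $o(n)$ nodes are singletons. Suppose the active cluster has just become $S=S'\cup B$, where $S'$ is the previous active cluster or one side of the seed. Fix $j\in B$.

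By Lemma \ref{refuse}, all but $o(n)$ singletons $i$ have no refused partner in $S$. For these, the set $\{ij,ij'\}$ is allowed for every $j'\in S'$. Since $\sum_{i\in V}P_{ij}P_{ij'}=\nu(1+\theta^2\sigma_j\sigma_{j'})$, summing over singletons gives
\[
\sum_i\QQ\{e(i,S)\ge2\}\ge\{1-o(1)\}(1-\theta^2)\nu|S'| .
\]
By Lemma \ref{switch}(a), all questions with $k\ge2$ fail with probability at most $e^{-a|S'|}+O(n^{-5})$, where $a=0.9(1-\theta^2)\nu$. At the $l$th step after the seed we have $|S'|\ge l$, and
\[
\prod_{l\ge1}(1-e^{-al})\ge e^{-\pi^2/(6a)}\ge n^{-0.19}.
\]
Up to a factor $1-o(1)$, this bounds from below the conditional probability that a seed leads to a cluster of size $t_0$. If $\nu>\log n$, the product is $1-o(1)$. In both cases one of the first $b$ seeds succeeds w.h.p.

Let $S$ be the active cluster of this seed from now on. There are $O(bt_0)$ nodes in blocks that are not singletons, and $\tO(b/p)$ nodes that have a refused partner. Order the nodes of $S$ by arrival, let $S_t$ be the first $t$ of them, and put
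\[
N_\pm(t)=|S_t\cap V_\pm|,\qquad x(t)=\sigma(S_t),\qquad X_t=\max_{u\le t}|x(u)| .
\]

\medskip\noindent\textbf{Step 2: $S$ grows to size $T$, and Lemma \ref{switch} remains available.}
For a set $U$, let $Y_U(k)$ be the number of nodes outside $U$ with at least $k$ neighbors in $U$. Let $\mu_U(k)$ be its unconditional mean. For $\ell\ge0$, Chernoff's bound and a union bound show that, except with probability $e^{-\ell}/n$,
\begin{equation}\label{unif}
|Y_U(k)-\mu_U(k)|\le\tfrac12\mu_U(k)+C(|U|\log n+\ell)\quad\text{for all }U\text{ and }k .
\end{equation}
We use $\ell=0$ unless stated otherwise, and abbreviate $\mu_{S_u}$ to $\mu_u$.

If $t_0\le u\le1/(2p)$, then $\mu_u(2)\ge c\nu u^2\gg u\log n$. So more than $u$ outside nodes have two neighbors in $S_u$. For $u\le u_0$ the cluster of any such node has gain at least $2-o(1)$. For $u>u_0$ one of them is a singleton, whose penalty is $up+o(1)$.

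Next fix $r\ge r_1$, let $s_r\le u\le T$, and put $\lambda=p\{u+\theta|x(u)|\}$. For a fixed set with the composition of $S_u$, a node of the majority community has $\lambda$ neighbors in it on average. It has at least $\lambda+r-1$ with probability at least $c\min\{1,up\}^r$, and $n\min\{1,up\}^r\gg u\log n$. By \eqref{unif},
\begin{equation}\label{level}
\text{some singleton has at least } p\{u+\theta|x(u)|\}+r-1\text{ neighbors in }S_u .
\end{equation}
Together these facts show that the best gain exceeds one whenever $t_0\le|S|\le T$. No seed and no refusal occurs in this period, and every merge enlarges $S$.

Let $g_u$ be the gain of the merge made when $|S|=u$. During that step, let $g_u$ denote the value of the current question. Define the \emph{level}
\[
k_u=\big\lceil g_u+(\min I-1)\vol(S_u)/\vol(V)\big\rceil\ge2 .
\]
Every question asked about $S_u$ and a singleton has $k\ge k_u$. The penalties of singletons differ by $o(1)$, so no singleton has more than $k_u$ neighbors in $S_u$. In particular, \eqref{level} bounds $k_u$ from below, and $k_u\ge r$ for $u\ge s_r$.

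Suppose for now that allowed sets have at most $K$ edges, so that $k_u\le2K$. For $u\ge u_0$, \eqref{unif} gives $\mu_u(k_u+1)=O(u\log n)$. A sum $\xi$ of $u$ independent Bernoulli variables with means at least $(1-\theta)p$ satisfies $k\PP(\xi=k)\ge(u-k+1)(1-\theta)p\,\PP(\xi=k-1)$. Hence $\mu_u(k-1)\le\{1+Ck/(up)\}\mu_u(k)$ for $u\ge2k$. Also $\mu_u(1)\le2ud$, and $\min\{ud,1/(up^2)\}\le n/\sqrt d$. We obtain
\begin{equation}\label{mu}
\mu_u(k_u)=\tO(1/p)\ \ (u_0\le u\le T),\qquad \mu_u(k_u-1)=\tO(n/\sqrt d+d)\ \ (u\le T).
\end{equation}
For $u<u_0$ the second bound follows from $\mu_u(1)\le2u_0d$ alone. Neighbor counts increase with $u$, so in a union over steps it is enough to keep the last step at each level. Such unions therefore cost a factor of at most $2K$.

For a singleton block $i$, let $\pi_i(t)$ be the probability that its edges would give a positive answer to one of the questions asked about $(S_u,\{i\})$, $u<t$. This probability is computed under the law $\QQ$ at the time of the seed, with the questions regarded as fixed. The current $\QQ$-probability of a positive answer to such a question is the increment of $\pi_i$ divided by $1-\pi_i$. By \eqref{mu},
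\begin{equation}\label{pi}
\pi_i(t)\le(2u_0p)^2+\tO(1/d)\le\eta .
\end{equation}

Stop the exploration if a hypothesis of Lemma \ref{switch}(a) fails, or if one of the above bounds on $g_u$, $k_u$ and $\mu_u$ fails. These conditions depend only on the history. We check that w.h.p.\ the exploration is not stopped before $|S|\ge T$.

\emph{Sizes of allowed sets.} A question with $k>K/2$ has $\QQ$-probability at most $\PP\{\mathrm{Bin}(Tt_0,2p)>K/2\}\le n^{-10}$, so w.h.p.\ none succeeds. Penalties are $o(K)$, so after each step every block is known to have had fewer than $K$ edges to $S$. The merge adds at most one.

\emph{Flexibility.} For a node outside $S$, the argument of Lemma \ref{refuse} applies, with the nodes of $S$ also excluded. For $j\in S$, the pair $ij$ is free if it is not refused, $i$ is a singleton with no neighbor in the block of $j$, and $e(i,S_u)\le k_u-2$ at every step so far. By \eqref{mu}, at most $\eta n$ nodes $i$ are excluded when \eqref{unif} holds with $\ell=\log^9n$. The conditional probability that this version of \eqref{unif} fails is a nonnegative martingale, so w.h.p.\ it never exceeds $e^{-\log^8n}$.

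\emph{Revealed edges.} Fix $j\in S$ and sum, over all questions about singletons, the conditional probability that an edge at $j$ is revealed. By Lemma \ref{switch}(a), \eqref{pi} and \eqref{mu}, the sum is at most $CKp\max_u\mu_u(k_u-1)+o(1)\le\eta d/10$. By the Chernoff bound for adapted indicators, w.h.p.\ no node receives $\eta d/2$ such edges. Its other revealed edges number $O(K+bt_0)=o(\eta d)$.

\medskip\noindent\textbf{Step 3: an equation for the composition of $S$.}
Regard the history as fixed. A \emph{test node} of type $\pm$ has a degree $D$ drawn from the degree law conditioned on $I$. Independently of $D$, it is joined to each $j\in S$ independently with probability $p(1\pm\theta\sigma_j)$. Let $\xi(u)$ be its number of neighbors in $S_u$. It \emph{wins at $u$} if
\[
\xi(u)-D\,\vol(S_u)/\vol(V)>g_u,
\]
where $g_u=\infty$ if $S$ skips the size $u$. Define
\[
\Lambda_\pm(t)=\frac n2\,\PP\{\text{a test node of type $\pm$ wins at some }u\in[u_0,t)\}.
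\]

Starting when $|S|$ reaches $t_0$, count the positive answers about singletons of $V_\pm$, and subtract the conditional success probabilities of all questions about them. Let $M_\pm(t)$ be the value of this martingale when $|S|$ first reaches or passes $t$. We claim that w.h.p., for $u_0\le t\le T$,
\begin{equation}\label{balance}
N_\pm(t)=\{1+\tO(\eta)\}\Lambda_\pm(t)+M_\pm(t)+O(n^{-c}\sqrt{t_a}),\qquad |M_\pm(t)|\le\sqrt t\log n .
\end{equation}
The second bound follows from $\EE M_\pm(t)^2\le t$ and Doob's inequality on dyadic ranges.

For the first, Lemma \ref{switch}(a) and \eqref{pi} give
\[
N_\pm(t)=M_\pm(t)+\{1+\tO(\eta)\}\sum_{i\in V_\pm}\pi_i(t)+\tO(b),
\]
where the sum is over singleton blocks. Here we used $\sum_i\pi_i(u_0)=\tO(b)$. This holds because the success probabilities within one step sum to more than $\log^2n$ with probability at most $e^{1-\log^2n}$.

Let $h(y)$ be the probability that a test node of the given type and of degree $y$ wins in $[u_0,t)$. It is nonincreasing in $y$, and it is $\tO(1/d)$ for $y\ge\min I-1$ by \eqref{mu}. There are $\tO(b/p)$ nodes that have a refused partner, lie in $S_t$ or lie in a larger block. Each contributes $\tO(1/d)$ after size $u_0$, for a total of $\tO(b/\nu)=\tO(b)$.

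For any other node, $\QQ$ at the time of the seed differs from the SBM law only by forbidding two edges into an earlier cluster. This restriction is void if $b=1$. Otherwise it changes probabilities by $\tO(bp^2)$, for a total of $\tO(b\nu)=\tO(b)$. Apart from these corrections and $\pi_i(u_0)$, the probability $\pi_i(t)$ lies between $h(D_i)$ and $h(D_i-1)$, however ties are broken.

By \eqref{cdf} and summation by parts, replacing the empirical degrees by their law costs $\tO(n^{1/2}d^{-3/4})=\tO(p^{-1/2}d^{-1/4})$. Finally, $\PP(D=y+1)/\PP(D=y)=1+O(\eta)$ on $I$, so $\EE h(D-1)=\{1+O(\eta)\}\EE h(D)+O(n^{-5})$. Now \eqref{scales} yields \eqref{balance}.

\medskip\noindent\textbf{Step 4: the symmetry breaks.}
We show that w.h.p.\ $|x(t)|\ge t/2$ for some $t\in[t_a,t_b]$. Fix an integer $R>r_2$ with $(2pt_b)^R\le n^{-2}$, and write $\rho(t)=\max\{t,t_a\}^{1/2}$. Throughout this step $t\le t_b$.

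\smallskip\emph{(a) An expansion of $\Lambda_\pm$.}
Call $y=(k,D)$ a \emph{key}. Let $z_t(y)$ be the last $u\in[u_0,t)$ at which a test node with $k$ neighbors and degree $D$ would win, or $0$ if there is none. Fix $D$ and $t$, and abbreviate these times to $z_k$. They are nondecreasing in $k$ and vanish for $k\le1$. The test node wins in $[u_0,t)$ exactly when $\xi(z_k)\ge k$ for some $k\ge1$. Decomposing by the largest such $k$, this has probability
\[
\sum_{k\ge2}\PP\{\xi(z_k)=k\}\,q_k,\qquad q_k=\PP\{\xi(z_j)-\xi(z_k)<j-k\text{ for all }j>k\}.
\]

The terms with $k>R$ sum to $O(n^{-2})$, and $1-2pt\le q_k\le1$. Up to an error $n^{-2}$, $q_k$ depends on the laws of $R$ independent increments of $\xi$. Each is within total variation $O(p^2t)=O(p)$ of a Poisson law, whose mean changes by at most $4pX_t$ with the type. So the values of $q_k$ for the two types differ by $O(pX_t)$. Moreover, for $k\le R$ and $u_0\le z\le t$,
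\[
\PP\{\xi(z)=k\}=\frac{p^k\{z\pm\theta x(z)\}^k}{k!}\,e^{-pz}\,\{1+O(1/z+pX_t)\}.
\]
Give the key $(k,D)$, $2\le k\le R$, the mass $np^k/(2\,k!)$ times the probability of $D$, and call this measure $m$. Writing $z=z_t(y)$, and omitting the keys with $z=0$, we get
\begin{equation}\label{expand}
\Lambda_\pm(t)=\int\{z\pm\theta x(z)\}^k\,w\,\{1+O(1/z+pX_t)\}\,dm+o(1),
\end{equation}
where $w=w_t(y)=1+O(pt)$ is the same for both types. By \eqref{balance},
\begin{equation}\label{crude}
\int\{z\pm\theta x(z)\}^k\,dm=N_\pm(t)+o(t)\qquad(t\ge\sqrt{t_a}).
\end{equation}

A key with $z_t(y)<u\le t$ has $z_t(y)=z_u(y)$. So \eqref{balance} and \eqref{expand} at time $u$ give $\int_{z<u}z^k\,dm\le C(u+n^{-c}\sqrt{t_a})$. Summing over dyadic ranges of $z$, and using $|x(z)|\le z$ for $z\le n^{-c}\sqrt{t_a}$, we find
\begin{equation}\label{dyadic}
\int z^{k-1}dm=O(n^{-c}\sqrt{t_a}),\qquad \int z^{k-1}|x(z)|\,dm\le C\sum_{j:\,2^j\le2t}X_{\min\{2^j,t\}}+O(n^{-c}\sqrt{t_a}).
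\end{equation}

For $0\le\kappa\le\min\{1,RX_t/t\}$ define
\[
\psi_k(z,x)=(1-\kappa)(z+\theta x)_+^k-(1+\kappa)(z-\theta x)_+^k .
\]
Then $|\psi_k(z,x(z))|\le C\{\kappa z^k+z^{k-1}|x(z)|\}$. We form the combination $(1-\kappa)N_+-(1+\kappa)N_-$ in \eqref{balance} and \eqref{expand}. Since $w$ is common to both types, replacing it by one costs only $O(pt)\int|\psi_k|\,dm$. By \eqref{scales} and \eqref{dyadic}, for $t\ge\sqrt{t_a}$,
\begin{equation}\label{main}
\begin{split}
x(t)-\kappa t={}&\int\psi_k(z,x(z))\,dm+(1-\kappa)M_+(t)-(1+\kappa)M_-(t)\\
&+O\big(n^{-c}\{X_t+\rho(t)\}\big).
\end{split}
\end{equation}

\smallskip\emph{(b) A first imbalance.}
Fix a large constant $H$, and let $\tau$ be the first $t$ with $|x(t)|\ge H\rho(t)$. Suppose $\tau>s_{r_1+1}$. Then \eqref{dyadic} and \eqref{main} with $\kappa=0$ give
\[
|M_+(t)-M_-(t)|\le CH\sqrt t\qquad\text{for all }t\in[t_a\log^2n,\ s_{r_1+1}].
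\]
The martingale $M_+-M_-$ changes by at most one per question. Each question about a singleton has success probability $O(\eta)$, so the quadratic variation at size $t\ge t_a$ is $\{1+o(1)\}t$. Under these two conditions the rescaled martingale converges to Brownian motion (Hall and Heyde, 1980, Chapter 4). The ratio of the endpoints of the displayed interval diverges, and Brownian motion eventually leaves the region $|W(u)|\le CH\sqrt u$, $u\ge1$. Hence $\tau\le s_{r_1+1}$ w.h.p.

Apply Doob's inequality on the ranges in which $\rho(t)^2/\rho(\tau)^2$ lies between consecutive powers of two. With probability at least $1-C/H$,
\begin{equation}\label{noise}
|M_\pm(t)-M_\pm(\tau)|\le\sqrt H\,\rho(t)^2/\rho(\tau)\qquad\text{for all }t\ge\tau .
\end{equation}
The rest of the step is deterministic. By symmetry, assume $x(\tau)>0$.

\smallskip\emph{(c) Amplification over a short window.}
Let $\gamma>0$ be small in terms of $R$ and $\theta$, and let $H$ be large in terms of $\gamma$. Call $t_1\ge\tau$ a \emph{record} if
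\[
X:=x(t_1)=X_{t_1}\ge H\rho(t_1)^2/\{2\rho(\tau)\}.
\]
The time $\tau$ is a record. Let $t_1\le t_b/2$ be a record, and let $r\in[2,R]$ be a lower bound on the levels from $t_1$ on. We claim that some $t'\in(t_1,(1+\gamma^2)t_1]$ satisfies
\begin{equation}\label{grow}
x(t')=X_{t'}\ge\big[1+0.6\,\gamma^2\min\{\theta(r-1),\,t_1/X\}\big]X .
\end{equation}

Let $t_2$ be the earlier of $(1+\gamma^2)t_1$ and the first time when $|x|\ge2X$. Let $\mathcal Y$ be the set of keys that win somewhere in $[t_1,t_2)$. These keys have $k\ge r$. Put
\[
G_\pm=\int_{\mathcal Y}k(t_1\pm\theta X)^{k-1}dm .
\]
These quantities measure how strongly a new member of $S$ influences the next arrivals. We bound them by looking back over an interval much longer than the window.

Let $t^-=(1-\gamma)t_1$ and write $x(t_1)-x(t^-)=\zeta\gamma t_1$, where $|\zeta|\le1$. Subtract \eqref{crude} at $t^-$ from \eqref{crude} at $t_2$. The functions $u\pm\theta x(u)$ are increasing, so each key contributes a nonnegative amount. A key in $\mathcal Y$ contributes at least $(t_1\pm\theta X)^k-\{t^-\pm\theta x(t^-)\}^k$. Therefore
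\[
(1-C\gamma)\,G_\pm\,(1\pm\theta\zeta)\gamma t_1\le\tfrac12(1\pm\zeta)\gamma t_1+\gamma^2t_1+o(t_1),
\]
and so
\begin{equation}\label{critical}
G_++G_-\le\frac{1-\theta\zeta^2}{1-\theta^2\zeta^2}+C\gamma\le1+C\gamma .
\end{equation}

Now choose $\kappa=\tanh[(r-1)\theta X/\{(1+\gamma^2)t_1\}]$. The function $\psi_k$ is nondecreasing in $x$. For $k\ge r$, the function $\psi_k(\cdot,X)$ is nondecreasing on $[0,t_2]$, because for $\theta X<z\le t_2$,
\[
\Big(\frac{z+\theta X}{z-\theta X}\Big)^{k-1}\ge e^{2(r-1)\theta X/z}\ge\frac{1+\kappa}{1-\kappa}.
\]
Let $t\in(t_1,t_2]$, and consider a key whose last winning time moves from $z<t_1$ to $z'\in[t_1,t)$. Then $\psi_k(z,x(z))\le\psi_k(z,X)\le\psi_k(z',X)$. Let $\delta_*=\max_{t_1\le u\le t_2}\{X-x(u)\}\ge0$. The mean value theorem and $X>0$ give
\[
\psi_k(z',x(z'))-\psi_k(z,x(z))\ge-(1+C\gamma^2)\,\theta\delta_*\,k\{(t_1+\theta X)^{k-1}+(t_1-\theta X)^{k-1}\}.
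\]
Subtract \eqref{main} at $t_1$ from \eqref{main} at $t$, and use \eqref{noise}, \eqref{critical} and the definition of a record. With $\theta'=\theta(1+C\gamma)<1$, we obtain
\[
x(t)-X\ge\kappa(t-t_1)-\theta'\delta_*-CX/\sqrt H\qquad(t_1\le t\le t_2).
\]
Taking the $t$ that attains $\delta_*$ shows that $\delta_*\le\theta'\delta_*+CX/\sqrt H$. Hence $\delta_*\le CX/\sqrt H$, and $x$ stays positive in the window. At its end, either $x(t_2)\ge2X$ or $x(t_2)\ge X+\kappa\gamma^2t_1-CX/\sqrt H$. Since $\tanh v\ge\frac34\min\{v,1\}$ for $v\ge0$, the time $t'$ that maximizes $x$ in the window satisfies \eqref{grow}.

\smallskip\emph{(d) Iteration.}
Apply \eqref{grow} repeatedly from $\tau$, until we reach a time $t_1\ge t_a$ with $X\ge t_1/2$. If $t_1<t_a$, take $r=2$. Then $x(t')\ge H\rho(\tau)$ and $\rho(t')^2\le2\rho(\tau)^2$, so $t'$ is a record. If $t_1\ge t_a$ and $X<t_1/2$, we may take $r\ge r_1$. The ratio $x(t)/t$ is then multiplied by at least $(1+1.2\gamma^2)/(1+\gamma^2)$, so again $t'$ is a record.

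If $X/t_1\ge1/R$ at one of these records in $[t_a,s_{r_2+1}]$, a bounded number of further windows brings the ratio to $1/2$, well before $t_b$. Otherwise the minimum in \eqref{grow} equals $\theta(r-1)$ for $t_1\in[s_r,s_{r+1})$ and $r_1<r\le r_2$. Across this range, $\log X$ increases by at least
\[
\frac\theta2(r-1)\log\frac{s_{r+1}}{s_r}-O(1)=\frac{\theta(r-1)}{2r(r+1)}\log d-O(1).
\]
By the choice of $r_2$, the total increase is at least $3\log d-O(1)>\log n$. This is impossible, since $X\le n$. As $H$ was arbitrary, Step 4 is complete.

\medskip\noindent\textbf{Step 5: the majority persists up to size $T$.}
Suppose $t_1\ge t_a$ and $x(t_1)\ge t_1/2$, and let $t_2=(1+\theta/8)t_1\le T$. For each $D$, let $k(D)$ be the least count that wins somewhere in $[t_1,t_2)$. A test node of type $-$ wins in this window only if $\xi(t_2)\ge k(D)$. A test node of type $+$ wins in it whenever $\xi(t_1)\ge k(D)$. These two counts have means
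\[
\lambda_-=p\{t_2-\theta x(t_2)\}\le pt_1,\qquad \lambda_+=p\{t_1+\theta x(t_1)\}\ge(1+\theta/2)pt_1 .
\]
By \eqref{level}, $k(D)\ge\lambda_++r_1-1$. At any $j\ge\lambda_++r_1-1$, the two Poisson probabilities have ratio
\[
e^{\lambda_+-\lambda_-}(\lambda_-/\lambda_+)^j\le(\lambda_-/\lambda_+)^{j-\lambda_+}\le(1+\theta/2)^{1-r_1}.
\]
The Poisson approximation has relative error $O(K^2/t_1+Kp)=o(1)$ for $j\le K$, and larger counts have probability $o(1/n)$. Thus $\Lambda_-(t_2)-\Lambda_-(t_1)\le\theta\Lambda_+(t_2)/200+o(1)$.

By \eqref{balance}, at most a fifth of the arrivals in the window belong to $V_-$. Hence $x(t_2)\ge t_2/2$. Iterating, and allowing for one incomplete window at the end, we get $x(T)\ge T/3$.

\medskip\noindent\textbf{Step 6: completion of both communities.}
Fix a new small constant $\gamma>0$. By Bernstein's inequality and a union bound, w.h.p.
\begin{equation}\label{disc}
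\big|e(X,Y)-p\{|X||Y|+\theta\sigma(X)\sigma(Y)\}\big|\le\gamma^2p|X||Y|\quad\text{whenever }|X|\ge T,\ |Y|\ge\gamma^2|X| .
\end{equation}
Indeed, a given pair fails with probability at most $2\exp(-c\gamma^4|Y|\log^2n)$, and there are at most $n^{|X|+|Y|}$ pairs of given sizes.

Suppose $t\ge T$, $x(t)\ge t/3$ and $|V_+\setminus S_t|\ge2\gamma n$. By \eqref{disc}, all but $\gamma^2t$ nodes of $V_+\setminus S_t$ have at least $pt(1+\theta/3-\gamma^2)$ neighbors in $S_t$. Until $|S|$ reaches $(1+\gamma)t$, one of them is still a singleton, and its gain is at least $\theta pt/4>1$. So every merge in this window enlarges $S$.

Each singleton that joins in the window has at least $pt(1+\theta/3-2\gamma^2)$ neighbors in $S_{(1+\gamma)t}$. For a node of $V_-$ the mean of this count is at most $pt(1-\theta/3+2\gamma)$. By \eqref{disc}, at most $2\gamma^2t$ of these singletons lie in $V_-$. Larger blocks contribute $o(t)$ nodes. Thus at most a fraction $3\gamma$ of the arrivals lie in $V_-$, and the condition $x(t)\ge t/3$ is preserved. Repeating this, and letting $\gamma\to0$ slowly, we reach a cluster $S_*$ with $|S_*\triangle V_+|=o(n)$.

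By \eqref{disc} and the degree bounds, $\Delta(X,Y)=\theta p\,\sigma(X)\sigma(Y)+o(pn^2)$ uniformly in $X$ and $Y$. Let $U_1,U_2,\ldots$ be the clusters that later merge with the cluster containing $S_*$, and fix $0<\delta<\theta/8$. Suppose that $U=U_1\cup\dots\cup U_j$ has at least $\delta n$ nodes, with $j$ minimal. The gains of these $j$ merges sum to at most
\[
\Delta(S_*,U)+e(U\setminus U_j,U)\le-\theta pn|U|/2+2\delta pn|U|+o(pn^2)<0,
\]
which is impossible. So the final cluster $\widehat C_+\supset S_*$ satisfies $|\widehat C_+\triangle V_+|=o(n)$.

The other final clusters partition a set $W$ with $|W\triangle V_-|=o(n)$. If none had more than $|W|-\delta n$ nodes, they could be grouped into two sets of at least $\delta n$ nodes each. These sets would have positive gain, and by additivity so would some pair of final clusters. This contradicts termination, and the theorem follows. \hfill$\Box$

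\subsection{Proof of Theorem \ref{thm2}}\label{pf2}

Here $\nu\log n\to0$. Fix an integer $R\ge1$. The \emph{initial phase} consists of the merges before the first single-edge merge whose product of volumes exceeds $4^Rd^2$. All degrees are $\{1+o(1)\}d$, so each seed in this phase creates a cluster of at most $L=4^R+1$ nodes.

\medskip\noindent\textbf{Step 1: no cluster takes off.}
We show that w.h.p., during the initial phase, all clusters have at most $m_0=4\log n$ nodes and only $o(n)$ merges use two or more edges.

Choose $\omega\to\infty$ with $\omega\le\log n$ and $\omega\nu m_0\to0$. For $0\le j\le n$ put
\[
\phi_j(s)=(2-j/n)s-\frac{s^2}{8m_0},\qquad w_j(s)=s^4e^{\phi_j(s)} .
\]
Follow the active cluster of the $j$th seed until it stops growing or exceeds $m_0$ nodes. Let $\Phi_j=\sum_Bw_j(|B|)$ at that moment, the sum being over all clusters. We stop when $\Phi_j>\omega n$, when the phase ends, or when the conclusion of Lemma \ref{refuse} fails. A cluster of size in $(m_0,2m_0]$ has weight at least $n^3$, so it forces a stop.

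Condition on the history through seed $j+1$, and drop the index $j$. Suppose the active cluster absorbs $k\ge1$ blocks $B_1,\ldots,B_k$, numbered so that $B_1$ is the largest. Let $s$ be its resulting size and put $s'=s-|B_1|$. Each absorbed block has two edges to nodes that arrived before it. For $i\ge2$, at most one of the two edges of $B_i$ ends in $B_1$. These $2k$ edges are distinct, so by Lemma \ref{switch}(b) the probability of this outcome is at most
\[
(3p)^{2k}(|B_1|s')^2\prod_{i\ge2}|B_i|^2ss' .
\]

We have $s\le(L+k)|B_1|$ and $s'\le(L+k)\prod_{i\ge2}|B_i|$. Since $\sum_i|B_i|^2\le s|B_1|$, we also have
\[
\phi(s)\le2L+\sum_i\phi(|B_i|)-\frac{ss'}{8m_0},\qquad (ss')^{k-1}e^{-ss'/(8m_0)}\le(8m_0)^{k-1}(k-1)! .
\]
Sum over $B_1$ and over the unordered sets $\{B_2,\ldots,B_k\}$. As $m_0p^2\Phi\le\omega\nu m_0\to0$, this gives
\[
\EE\{w(s);\,k\ge1\}\le Cp^2\sum_B|B|^2w(|B|)\sum_{k\ge1}(L+k)^6(Cm_0p^2\Phi)^{k-1}=o(1/n)\sum_B|B|\,w(|B|).
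\]
Passing from $w_j$ to $w_{j+1}$ lowers the total weight of the old clusters by at least $(2n)^{-1}\sum_B|B|w(|B|)$. If $k=0$, the new cluster has weight at most $C$. Hence the conditional mean of $\Phi_{j+1}$ is at most $\Phi_j+C$. Since $\Phi_0\le Cn$, the probability that $\Phi$ ever exceeds $\omega n$ is $O(1/\omega)$.

The same calculation with $ke^{\phi(s)}\ge k$ in place of $w(s)$ saves a factor $|B_1|^4$. It gives $\EE k\le Cp^2\Phi\le C\omega\nu=o(1)$ for each seed. Both claims follow.

\medskip\noindent\textbf{Step 2: almost all clusters double in size repeatedly.}
Let $N_0=nd^{-3/4}$. As for \eqref{disc}, w.h.p.\ every set $U$ with $|U|\ge N_0$ satisfies
\begin{equation}\label{disc2}
\big|e(X,Y)-p\{|X||Y|+\theta\sigma(X)\sigma(Y)\}\big|\le d^{-1/10}p|U|^2\quad\text{for all }X,Y\subset U .
\end{equation}
Here a given triple fails with probability at most $2\exp(-cd^{1/20}|U|)$, and there are at most $(4n)^{|U|}$ triples with $U$ of a given size.

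Call a singleton of degree $D$ \emph{regular of class $(0,D)$}. For $j<R$, a single-edge merge of two members of class $(j,D)$ is a \emph{regular merge}, and its result is regular of class $(j+1,D)$. We call $j$ the rank. A regular cluster of rank below $R$ is \emph{lost} if it does not take part in a regular merge during the initial phase. We show that $o(n)$ clusters are lost.

The smallest product of volumes over adjacent clusters never decreases, and every single-edge merge attains it. Members of class $(j,D)$ have volume $v=2^jD$, so all of them are formed before their first regular merge. Once the smallest product exceeds $v^2$, the remaining members are pairwise nonadjacent. By \eqref{disc2} they cover fewer than $N_0$ nodes. Call them \emph{leftovers}. For $j<R$ this happens by the end of the phase, and the total number of leftovers is at most $R|I|N_0=o(n)$.

Call a merge exceptional if it involves a leftover or uses several edges. There are $o(n)$ of these. A single-edge merge of two regular clusters of ranks below $R$ is regular if their volumes agree. Otherwise the smaller is a leftover, and the merge is exceptional.

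Now consider a lost cluster that is not a leftover and whose merge is not exceptional. Its partner has no larger volume and is therefore not regular. The partner has at most $2^{R-1}$ nodes, and it contains the result of an exceptional merge. The clusters containing a given such result are nested, so each exceptional merge accounts for at most $2^R$ losses of this kind. Hence $o(n)$ clusters are lost, and the regular clusters of rank $R$ cover $n-o(n)$ nodes.

\medskip\noindent\textbf{Step 3: regular merges mix the communities.}
We now use the randomness of the tie-breaking. Restrict attention to networks that satisfy the degree bounds, \eqref{cdf} and \eqref{disc2}, and stop if a cluster exceeds $m_0$ nodes. Let $V_D$ be the set of nodes of degree $D$ and $n_D=|V_D|$. Let $b_D$ be $|\sigma(V_D)|$ plus the number of nodes of $V_D$ that do not reach rank $R$. By \eqref{cdf} and Step 2, $\sum_D\EE b_D=o(n)$.

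Fix a class $(j,D)$ with $j<R$, put $s=2^j$, and let $U$ be the current union of its members. Regular merges made with $|U|<N_0$ number $o(n)$ over all classes, so consider the others. For $i\in U$, let $f(i)=\sigma(B)$, where $B$ is the member containing $i$. Write $\langle\cdot\rangle$ for averages over $U$, and put $\bar\sigma=\langle\sigma\rangle$ and $q=\langle f\sigma\rangle\in[0,s]$. Then $\langle f\rangle=s\bar\sigma$ and $\langle f^2\rangle=sq$.

Condition on the network, on the past merges, and on the next merge being a regular merge in this class. It then follows a uniformly chosen edge $(i,i')$ between distinct members. Fewer than $|U|$ edges lie inside members. So \eqref{disc2} gives, for bounded functions $F,G$ taking boundedly many values,
\[
\EE\,F(i)G(i')=\frac{\langle F\rangle\langle G\rangle+\theta\langle F\sigma\rangle\langle G\sigma\rangle}{1+\theta\bar\sigma^2}+o(1).
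\]
In particular, $\EE f(i)^2=sq+O(|\bar\sigma|)+o(1)$ and $\EE f(i)f(i')=\theta q^2+O(|\bar\sigma|)+o(1)$. The merged members $B,B'$ therefore satisfy
\begin{align}
\EE\,\sigma(B\cup B')&=\frac{2\bar\sigma(s+\theta q)}{1+\theta\bar\sigma^2}+o(1),\label{mean}\\
\EE\,\sigma(B\cup B')^2&\le(1+\theta)\,\EE\{\sigma(B)^2+\sigma(B')^2\}+O(|\bar\sigma|)+o(1).\label{second}
\end{align}

We next show that $\bar\sigma$ is usually small. Let $Z$ be the sum of the labels removed from $U$ by regular merges so far. Then $|Z+\sigma(U)|\le b_D$. By \eqref{mean}, the drift of $Z$ has the sign of $\sigma(U)$, up to $o(1)$. Each merge thus raises $Z^2$ by at most $Cb_D+o(n_D)$ in conditional mean. After any given number of merges,
\[
\EE Z^2\le Cn_D\,\EE b_D+o(n_D^2).
\]
For fixed $\delta>0$, at most $\delta n_D$ merges occur with $|U|\le\delta n_D$. At the others, $|\bar\sigma|\le(|Z|+b_D)/(\delta n_D)$. Summing over $D$ with the Cauchy--Schwarz inequality, the expected sum of $|\bar\sigma|$ over the regular merges of rank $j$ is at most $\delta n+o(n)$. As $\delta$ is arbitrary, it is $o(n)$.

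Let $\Psi_j$ be the sum of $\sigma(B)^2$ over all regular clusters of rank $j$ ever formed. Then $\Psi_0=n$, and \eqref{second} gives $\EE\Psi_{j+1}\le(1+\theta)\EE\Psi_j+o(n)$. There are at most $n/2^R$ regular clusters of rank $R$. They cover $n-o(n)$ nodes w.h.p., and each lies inside one cluster of $\widehat{\mathcal C}$. By the triangle and Cauchy--Schwarz inequalities,
\[
\frac1n\,\EE\sum_{B\in\widehat{\mathcal C}}|\sigma(B)|\le\Big(\frac{\EE\Psi_R}{2^Rn}\Big)^{1/2}+o(1)\le\Big(\frac{1+\theta}2\Big)^{R/2}+o(1).
\]
Since $R$ is arbitrary, the theorem follows. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor2}}\label{pf3}

There are constants $c_1,C_1>0$ such that the following holds w.h.p. For every set $Y$ with $|Y|\le c_1n$, at most $C_1|Y|\log n/d$ nodes have $\theta d/4$ or more neighbors in $Y$. Otherwise some set of $u=\lceil C_1|Y|\log n/d\rceil\le|Y|$ nodes would have at least $\theta du/8$ distinct edges to $Y$. The mean number is at most $2c_1du$, so for small $c_1$ this has probability at most $e^{-\theta du/8}$. For large $C_1$ we may take a union bound over the at most $n^{2|Y|}$ choices of each size.

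Suppose $y\in[-1,1]^n$ satisfies $|y_j-\sigma_j|\le1/n$ outside a set $Y$ of size $o(n)$. The degree bounds and $\varrho\le Cp$ give
\[
\sigma_i\sum_j(A_{ij}-\varrho)y_j\ge\theta d-2e(i,Y)-o(d).
\]
This exceeds $\theta d/3$ for all but $C_1|Y|\log n/d$ nodes. Since $\beta\ge\log\delta$, either half of \eqref{ppl} returns a value within $1/n$ of $\sigma_i$ wherever it does.

By Theorem \ref{thm1}, we may start with $y=\hat\sigma^{(0)}$, after a global change of sign if necessary. Each half of an iteration multiplies the size of the exceptional set by at most $C_1\log n/d$. As $n(\log n/d)^3\to0$, the set is empty after three halves, and it remains empty. \hfill$\Box$

\end{document}
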